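# Optimal Cost-Sensitive Learning by Quadratically Tilted Example Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sample complexity of binary classification with example-dependent costs. Suppose that costs are at most $Z$, the class has VC dimension $d$, and the cost incurred by its best classifier has mean at most $L$ and second moment at most $V$. In the worst case, reaching excess cost $\varepsilon$ with confidence $1-\delta$ takes

$$\Theta\left(\Big(\frac{V}{\varepsilon^2}+\frac Z\varepsilon\Big)\Big(d\ln\Big(e+\frac{ZL}{V+Z\varepsilon}\Big)+\ln\frac1\delta\Big)\right)$$

examples. The logarithm is necessary even for improper learners. The bound is attained by *tilted costing*, an ensemble method that makes polynomially many calls to a cost-insensitive learner and knows none of $Z$, $L$ and $V$. Cost-proportionate rejection sampling misses this optimum by an unbounded factor, whatever its base learner. Our guarantee extends to unbounded costs, and its square-root term is optimal for every cost distribution with a finite mean.

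## 1 Introduction

When a few examples are far more expensive to misclassify than the rest, a good classifier often gets those few right and makes its mistakes on cheap ones. The largest cost is then a poor measure of how hard the problem is. This paper asks what the right measure is.

Write $\ell=\ln(1/\delta)$. Existing guarantees come from three sources. The first is subsampling. Zadrozny, Langford and Abe [15] accept an example of cost $c$ with probability $c/Z$. Their Theorem 2.3 and its proof give sample complexity of order $(Z/N)\,m(N/\varepsilon,1/\delta)$, where $N$ is the mean cost and $m$ is the sample complexity of the base learner. They conclude that this is never worse than ignoring the costs. With the optimal base learner of Mathiasen, Qian and Zhivotovskiy [10], or that of Hanneke and Shaeiri [6], their reduction needs $O((ZL/\varepsilon^2+Z/\varepsilon)(d+\ell))$ examples.

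The second source is direct weighting, whose bounds depend on the second moment of all the costs [3]. The third is variance or second-moment penalization [11, 14]. It pays only for the costs on which the best classifier errs, and needs $O((V/\varepsilon^2+Z/\varepsilon)(d\ln(Z/\varepsilon)+\ell))$ examples. Localized analyses can save the logarithm for classes of small local complexity [5, 13].

Since [10] removes all such logarithms for unit costs, one might expect the answer to be $(V/\varepsilon^2+Z/\varepsilon)(d+\ell)$. We show that this is false, and that the answer is the formula in the abstract. Our result goes beyond the earlier ones in three ways: (1) it matches a lower bound for all learners; (2) it improves on rejection sampling by a factor of order at least $x/\ln(e+x)$, where $x=(ZL+Z\varepsilon)/(V+Z\varepsilon)$, and for $V>0$ it replaces the $\ln(Z/\varepsilon)$ of penalization by a factor that stays bounded as $\varepsilon\to0$; and (3) it needs no bound on the costs.

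The method closest to ours is that of Hanneke and Shaeiri [6]. For unit costs, they train on random halves of sample prefixes, average the votes, and learn a threshold. We use this design and their device of subtracting a level from the vote. We also use the half-sample inequality of [10] and the martingale argument of [1]. Quadratic penalties and clipping at a quantile appear in [11, 14], and offset Rademacher averages in [8].

Costs add a difficulty. Adapting the unit-cost argument directly would require a threshold that depends on the cost of the test example, which is not observed. Lemma 2.3 bounds the price of using one threshold for all costs, and Section 3 shows that this price cannot be avoided.

## 2 Theory and Methods

### 2.1 The model

We observe $n$ independent examples $z=(x,y,c)$ from a distribution $D$ on $X\times\{-1,+1\}\times[0,\infty)$. The cost has law $\mu$ and mean $N\in(0,\infty)$. A classifier $f$ sees only $x$. Put $e_f(z)=I(f(x)\ne y)$ and $\mathrm{cost}(f)=E[c\,e_f]$. We take $d\ge1$ and $0<\delta\le1/8$, and assume the usual measurability. The letters $C,\kappa$ denote positive universal constants that may change from line to line.

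**Definition 2.1.** *A* base learner of dimension $d$ *for $H$ is a cost-insensitive agnostic PAC-learner for $H$ whose outputs lie in a fixed class of VC dimension at most $d$.*

Any proper agnostic PAC-learner, such as empirical error minimization, qualifies with $d=\mathrm{VC}(H)$. Its own sample complexity will affect only our running time.

Let $r=(d+\ell)/n$, and assume $r\le1$. Define

$$q(u)=\inf\{t\ge0:P(c>t)\le u\},\qquad T(u)=\int_0^uq,\qquad B=\frac{T(r)}r,\qquad \bar c=\min(c,B).$$

Thus $B$ is the mean of the most expensive fraction $r$ of the costs. The function $T$ is concave, so $B\ge N$. If $c\le Z$, then $B\le Z$. The largest clipped second moment compatible with expected cost $L$ is

$$W=W(L)=\max\Big\{\int\bar c^2d\nu:\ 0\le\nu\le\mu,\ \int c\,d\nu\le L\Big\}\le\min\{BL,\ E[c^2]\}.$$

The maximum exists by weak-* compactness of the densities $d\nu/d\mu$. Given also $V\ge0$, put

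$$\Lambda=\ln\Big(e+\frac{W}{V+B^2r}\Big),\qquad s=\frac{d\Lambda+\ell}{n},\qquad \Gamma(\tau,W)=\frac\tau n\Big(d\ln\Big(e+\frac{W}{r\tau^2}\Big)+\ell\Big).$$

Then $r\le s\le\Lambda r$. From $\ln(e+x)\le1+x$ and $2x\ln(1/x)\le1$ we get

$$\tau r\le\Gamma(\tau,W)\le\tau r+W/\tau,\qquad \Gamma(\tau',W)\le2\Gamma(\tau,W)\ \text{ for }\tau'\le\tau. \tag{1}$$

### 2.2 Black box: tilted costing

For a scale $\tau>0$, define the *tilted weights*

$$w_k(c)=c+kc^2/\tau .$$

For a multiset $U$ of examples, $\mathrm{Fit}(U)$ samples from $U$ with replacement, with probabilities proportional to $w_7(c)$. It runs the base learner $A$ on enough draws for excess error $1/n$ and failure probability $1/n$. If all weights vanish, it returns a fixed member of the output class.

Below, $\hat E_i$ denotes the average over the block $S_i$. If $r>1/100$, or if $b=0$ in step 2, the method returns an arbitrary classifier.

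**TiltedCosting(Learner $A$, Sample Set $S$, dimension $d$, confidence $\delta$)**

1. Let $m=\lfloor n/6\rfloor$. Take disjoint blocks $S_0,\dots,S_4$ of sizes $m,2m,m,m,m$.
2. Let $b$ be the $\lceil4(d+\ell)\rceil$-th largest cost in $S_0$. Replace every cost $c$ by $\min(c,b)$.
3. **For** $j=0$ **to** $\lceil\log_2n\rceil$, with $\tau=\tau_j=2^jb$, **do**
   - (a) Repeat $n^2$ times independently: draw $t$ uniformly from $\{m,\dots,2m-1\}$, keep each of the first $t$ examples of $S_1$ independently with probability $1/2$, and apply Fit.
   - (b) Let $v(x)$ be the fraction of these classifiers predicting $+1$. For $u\in[0,1]$, let $f^u(x)=+1$ exactly when $v(x)>u$.
   - (c) Let $f_j$ be an $f^u$ minimizing $\hat E_2[w_3e_{f^u}]$.
4. Let $\hat L=\hat E_3[c\,e_{f_0}]+br$, and let
$$\hat W=b^2r+\min_{a'\in[0,b]}\big\{a'\hat L+\hat E_3[c(c-a')_+]\big\},\qquad \hat\jmath=\tfrac12\log_2\frac{\hat W}{b^2r}.$$
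5. **Output** the $f_j$ minimizing
$$U_j=\hat E_4\big[(c+c^2/\tau_j)e_{f_j}\big]+64\tau_j\,(3\ell+|j-\hat\jmath|)/m .$$

The method makes $O(n^2\log n)$ calls to $A$, all of which can run in parallel. Step 4 locates the largest useful scale, so that step 5 need not pay for the number of scales.

### 2.3 Analysis at a single scale

In this subsection $r\le1/100$, so $m\ge n/7$. Fix $h\in H$ and let $L$ be its unclipped expected cost. We condition on $S_0$, assume $b>0$, and **write $c$ for the clipped cost**, which lies in $[0,b]$. In particular $E[c\,e_h]\le L$. Fix a scale $\tau\ge b$.

We need a version of $W$ for clipped costs. If $E[c]\le L$, put $a=0$ and $g=1$. Otherwise choose $a\in[0,b]$ and $t\in[0,1]$ so that $g=I(c>a)+tI(c=a)$ satisfies $E[cg]=L$. In both cases $E[cg]\le L$ and

$$W_b:=E[c^2g]=aL+E[c(c-a)_+].$$

Since $c^2\le ac+c(c-a)_+$,

$$V_b:=E[c^2e_h]\le W_b\le\min\{bL,b^2\}. \tag{2}$$

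Write $\Gamma_b(\tau)=\Gamma(\tau,W_b)$ and

$$\theta=\frac{\tau r}{4(L+\tau r)}\in(0,1/4].$$

The purpose of tilting is that each passage between a sample and its expectation uses up one unit of the index $k$.

**Lemma 2.1.** *(Shifting) Let $(c_i,\phi_i)\in[0,\tau]\times[0,1]$ be a finite adapted sequence, let $1\le k\le7$, and let $x>0$. Each of the following holds with probability at least $1-e^{-x}$:*

$$\sum_iw_k(c_i)\phi_i\le\sum_iE_{i-1}[w_{k+1}(c_i)\phi_i]+64\tau x,$$
$$\sum_iE_{i-1}[w_{k-1}(c_i)\phi_i]\le\sum_iw_k(c_i)\phi_i+64\tau x.$$

*Also, for a fixed function $0\le F\le R$ and $1\le i\le4$, with probability at least $1-2\delta^3$,*

$$\kappa(E[F]+Rr)\le\hat E_i[F]+Rr\le C(E[F]+Rr). \tag{3}$$

*Proof.* If $0\le F_i\le1/\lambda$, the inequality $e^u\le1+u+u^2$ for $u\le1$ gives

$$E_{i-1}e^{\pm\lambda F_i}\le\exp\big(\lambda E_{i-1}[\pm F_i+\lambda F_i^2]\big).$$

By Markov's inequality, for either sign, $\pm\sum F_i\le\sum E_{i-1}[\pm F_i+\lambda F_i^2]+x/\lambda$ with probability at least $1-e^{-x}$. For the first two claims take $F_i=w_k(c_i)\phi_i$ and $\lambda=1/(64\tau)$. Since $w_k\le8c$, we have $\lambda F_i^2\le c_i^2\phi_i/\tau$. For (3) take $\lambda=1/(2R)$ and $x=3\ell$. □

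**Lemma 2.2.** *(Offset Bound) Let $\mathcal F$ be a nonempty set of vectors in $\{0,1\}^t$ of VC dimension at most $d$. Let $\sigma_i$ be independent uniform signs and $u_i$ real numbers, with $Q=\sum u_i^2$. Then*

$$E\max_{f\in\mathcal F}\sum_i\big(\sigma_iu_i-u_i^2/128\big)f_i\le Cd\ln(e+Q/d).$$

*Proof.* Assume $Q>0$ and put $G=\ln(e+Q/d)$. Haussler's theorem [7] states that, under any probability measure, $\mathcal F$ has an internal $L_1$-cover of radius $\eta\le1$ and size at most $e(d+1)(2e/\eta)^d$. Apply it to the measure $u_i^2/Q$. For the distance $(\sum u_i^2|f_i-f_i'|)^{1/2}$, this gives nets $\mathcal F_j\subseteq\mathcal F$, $j\ge0$, of radius $2^{-j}\sqrt d$, with $\ln|\mathcal F_j|\le Cd(G+j)$.

Let $\pi_jf$ be a nearest point of $\mathcal F_j$. For large $j$ it is at distance zero from $f$. The links $\pi_jf-\pi_{j-1}f$ have length at most $3\cdot2^{-j}\sqrt d$, and there are at most $|\mathcal F_j||\mathcal F_{j-1}|$ of them. The maximal inequality for sub-Gaussian variables [2] gives

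$$E\max_f\sum_i\sigma_iu_i(f-\pi_0f)_i\le C\sum_{j\ge1}2^{-j}d\sqrt{G+j}\le CdG .$$

Replacing $f$ by $\pi_0f$ changes $\sum u_i^2f_i$ by at most $d$. Finally, $E\exp\big(\frac1{64}\sum(\sigma_iu_i-u_i^2/128)f_i\big)\le1$ for each $f$. So the expected maximum over $\mathcal F_0$ is at most $64\ln|\mathcal F_0|$. □

For a sample $S'$, let $p(z;S')$ be the probability that Fit errs on $z$ when applied to a random half of $S'$, drawn as in step 3(a). It does not depend on the order of $S'$.

**Lemma 2.3.** *(Leave-One-Out) Let $z_1,\dots,z_t$, with $t\le n$, satisfy*

$$\sum_ic_i(c_i-a)_+\le Cn(W_b+b^2r). \tag{4}$$

*Put $p_i=p(z_i;(z_j)_{j\ne i})$. Then*

$$\sum_iw_6(c_i)(p_i-\theta)_+\le\sum_iw_7(c_i)e_h(z_i)+Cn\Gamma_b(\tau).$$

*Proof.* Let $R=\{i:p_i>\theta\}$. Let $U$ be a random half of the whole sample and put $e_i=e_{\mathrm{Fit}(U)}(z_i)$. Then $p_i=2E[I(i\notin U)e_i]$. The total weight is at most $8bn$, and the expected excess error of $A$ is at most $2/n$. Hence

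$$2E\sum_{i\in U}w_7(c_i)e_i\le\sum_iw_7(c_i)e_h(z_i)+32b. \tag{5}$$

Let $\sigma_i=+1$ if $i\notin U$ and $\sigma_i=-1$ otherwise. Put $u_i=w_{6.5}(c_i)/\tau\le8c_i/\tau$. Then

$$I(i\notin U)w_6(c_i)-I(i\in U)w_7(c_i)=\sigma_iw_{6.5}(c_i)-\frac{c_i^2}{2\tau}\le\tau\Big(\sigma_iu_i-\frac{u_i^2}{128}\Big).$$

Multiply by $2e_i$, sum over $R$, and take expectations. The set $R$ does not depend on $U$, and the error vectors of the output class have VC dimension at most $d$. By (5) and Lemma 2.2,

$$\sum_{i\in R}w_6(c_i)p_i\le\sum_iw_7(c_i)e_h(z_i)+C\tau d\ln\Big(e+\frac{\sum_{i\in R}c_i^2}{d\tau^2}\Big). \tag{6}$$

Define $\xi\ge0$ by $\sum_{i\in R}c_i=\xi n(L+\tau r)$. We have $aL\le W_b$ and $a\le b\le\tau$. So $c^2\le ac+c(c-a)_+$ and (4) imply

$$\frac{\sum_{i\in R}c_i^2}{d\tau^2}\le\frac{Cn(W_b+\tau^2r)(1+\xi)}{d\tau^2}=C\Big(1+\frac\ell d\Big)\Big(1+\frac{W_b}{r\tau^2}\Big)(1+\xi).$$

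The last term of (6) is therefore at most $Cn\Gamma_b(\tau)+C\tau d\ln(1+\xi)$. On the other hand,

$$\theta\sum_{i\in R}w_6(c_i)\ge\theta\xi n(L+\tau r)\ge\tau d\,\xi/4 .$$

Subtract this from (6). Since $C\ln(1+\xi)-\xi/4$ is bounded above, the lemma follows. □

**Lemma 2.4.** *(Single Scale) For each $j$, with $\tau=\tau_j$ and with probability at least $1-8\delta^3$,*

$$E[w_2e_{f_j}]\le L+C\Psi,\qquad\text{where }\Psi=V_b/\tau+\Gamma_b(\tau).$$

*Proof.* We always apply Lemma 2.1 with $x=3\ell$.

*The averaged vote.* Write $S_1=(z_1,\dots,z_{2m})$. By (3), condition (4) holds for $S_1$, and hence for all its prefixes, except with probability $2\delta^3$. For $m<t\le2m$ put

$$\phi_t(z)=\big(p(z;z_1,\dots,z_{t-1})-\theta\big)_+.$$

Given the multiset $\{z_1,\dots,z_t\}$ and the later examples, $z_t$ is uniform on that multiset. So the conditional mean of $w_6(c_t)\phi_t(z_t)$ is $1/t$ times the left side of Lemma 2.3. Applying Lemma 2.1 in decreasing order of $t$ gives

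$$\sum_tw_5(c_t)\phi_t(z_t)\le\sum_{i=1}^{2m}\beta_iw_7(c_i)e_h(z_i)+Cn\Gamma_b(\tau),\qquad\beta_i=\sum_{t=\max(i,m+1)}^{2m}\frac1t .$$

Here $\beta_i\le1$ and $\sum\beta_i=m$. A second application bounds the sum on the right by $m(L+8V_b/\tau)+C\tau\ell$. A third, in increasing order of $t$, gives

$$\sum_tE_z[w_4\phi_t]\le\sum_tw_5(c_t)\phi_t(z_t)+C\tau\ell .$$

Let $\bar p(z)$ be the average over $t$ of $p(z;z_1,\dots,z_{t-1})$. By convexity, $E_z[w_4(\bar p-\theta)_+]\le L+C\Psi$.

*The finite ensemble.* Let $\hat p(z)$ be the fraction of the $n^2$ classifiers that err on $z$. Given $S_1$, they are independent and $\hat p$ has mean $\bar p$. Thus $E_z|\hat p-\bar p|$ has mean at most $1/(2n)$, and changing one classifier changes it by at most $n^{-2}$. By the bounded differences inequality [2], it is at most $C\ell/n$ except with probability $\delta^3$. Since $w_4\le5\tau$, we get $E_z[w_4(\hat p-\theta)_+]\le L+C\Psi$.

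*A good threshold exists.* For $u$ uniform on $[\theta,1-\theta]$, the classifier $f^u$ errs on $z$ with probability at most $(\hat p(z)-\theta)_+/(1-2\theta)$. Now $1/(1-2\theta)\le1+4\theta\le2$ and $4\theta L\le\tau r$. So some $u^*$, independent of $S_2$, has $E[w_4e_{f^{u^*}}]\le L+C\Psi$. Lemma 2.1 gives

$$\hat E_2[w_3e_{f_j}]\le\hat E_2[w_3e_{f^{u^*}}]\le L+C\Psi .$$

*The chosen threshold generalizes.* It remains to bound

$$Y=m\max_u\big(E[w_2e_{f^u}]-\hat E_2[w_3e_{f^u}]\big).$$

In the exponential moment of $Y$, use Jensen's inequality to replace $E[w_2e_{f^u}]$ by an average over an independent copy of $S_2$. Then swap corresponding examples of the two samples at random. Up to a sign convention for each sample, a misclassified example contributes

$$\sigma_iw_{2.5}(c_i)-c_i^2/(2\tau)\le\tau(\sigma_iu_i-u_i^2/32),\qquad u_i=w_{2.5}(c_i)/\tau .$$

Split the examples into four groups, by sample and by label. Within a group, the errors of $f^u$ form an initial segment when the group is sorted by $v(x)$ in the appropriate direction. The maximum over $u$ is therefore at most $\tau(M_1+\dots+M_4)$, where each $M_k$ is a maximum of partial sums of $\sigma_iu_i-u_i^2/32$, the empty sum included.

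Given the examples, the exponential of $1/16$ times these partial sums is a supermartingale. Hence $P(M_k>x)\le e^{-x/16}$ and $Ee^{M_k/32}\le2$. Hölder's inequality gives $Ee^{Y/(128\tau)}\le2$, so $Y\le C\tau\ell$ except with probability $\delta^3$. The failure probabilities total at most $8\delta^3$. □

### 2.4 The guarantee for arbitrary costs

We now return to the original costs.

**Theorem 2.5.** *(Correctness) Let $A$ be a base learner of dimension $d$ for $H$, and let $n\ge d+\ell$. Fix $D$, $h\in H$, $L\ge\mathrm{cost}(h)$ and $V\ge E[\bar c^2e_h]$. With probability at least $1-\delta$, the output $\hat h$ of tilted costing satisfies*

$$\mathrm{cost}(\hat h)-\mathrm{cost}(h)\le C\inf_{\tau\ge B}\Big\{\frac V\tau+\Gamma(\tau,W)\Big\}\le3C\big(\sqrt{Vs}+Bs\big).$$

*Proof.* For the second inequality take $\tau=B+\sqrt{V/s}$. Then $r\tau^2\ge(V+B^2r)/\Lambda$, so the logarithm in $\Gamma$ is at most $\Lambda+\ln\Lambda\le2\Lambda$. This gives $V/\tau+\Gamma\le\sqrt{Vs}+2\tau s=3\sqrt{Vs}+2Bs$.

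For the first inequality, monotonicity lets us take $L=\mathrm{cost}(h)$. Fix $\tau\ge B$ attaining the infimum within a factor of two. If $r>1/100$, every classifier has cost at most $N\le100Br$, and (1) finishes the proof. So assume $r\le1/100$.

*Clipping.* The number of costs in $S_0$ above $q(r)$ is binomial with mean at most $(d+\ell)/6$. The number that are at least $q(90r)$ is binomial with mean at least $12(d+\ell)$. Chernoff bounds give $q(90r)\le b\le q(r)\le B$, except with probability $2\delta^3$. On this event,

$$P(c>b)\le90r,\qquad E(c-b)_+\le T(90r)\le90Br .$$

Clipping thus changes the cost of any classifier by at most $90Br$, which settles the case $b=0$. Otherwise, $V_b\le V$. The measure $g(c)I(c\le b)\mu(dc)$ is feasible in the definition of $W$, so $W_b\le W+90rb^2$ and $\Gamma_b(\tau)\le C\Gamma(\tau,W)$.

It now suffices to prove, with clipped costs from here on, that

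$$E[c\,e_{\hat h}]\le L+C\big(V_b/\tau+\Gamma_b(\tau)\big). \tag{7}$$

*The target scale.* Put $\tau_{\max}^2=b^2+W_b/r$. By (2), $b\le\tau_{\max}\le bn$. Choose $j$ with $\tau_j\le\min(\tau,\tau_{\max})<2\tau_j$. This index depends only on $S_0$. Since $V_b\le r\tau_{\max}^2$, we have $V_b/\tau_j\le2V_b/\tau+2r\tau$. Together with (1), this gives

$$V_b/\tau_j+\Gamma_b(\tau_j)+\Gamma_b(\tau_0)\le C\big(V_b/\tau+\Gamma_b(\tau)\big). \tag{8}$$

Assume the conclusions of Lemma 2.4 at the indices $0$ and $j$.

Apply Lemma 2.1 on $S_4$ at every index $i$, with $x=3\ell+|i-\hat\jmath|$. Except with probability $4\delta^3$, we get $E[c\,e_{f_i}]\le U_i$ for all $i$, and hence $E[c\,e_{\hat h}]\le\min_iU_i$. The other half of Lemma 2.1 then gives, except with probability $2\delta^3$,

$$E[c\,e_{\hat h}]\le E\big[(c+2c^2/\tau_i)e_{f_i}\big]+C\tau_i(\ell+|i-\hat\jmath|)/n\qquad\text{for }i\in\{0,j\}. \tag{9}$$

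*The estimate $\hat\jmath$.* Assume (3) on $S_3$ for the four functions $c\,e_{f_0}$, $cg$, $c^2g$ and $c(c-a)_+$. Lemma 2.4, (1) and (2) give $E[c\,e_{f_0}]\le C(L+br)$, so $\hat L\le C(L+br)$. Taking $a'=a$ in step 4 shows that $\hat W\le C(W_b+b^2r)$. Since $\hat\jmath-i=\frac12\log_2(\hat W/(r\tau_i^2))$, it follows that

$$\tau_i(\hat\jmath-i)_+/n\le C\Gamma_b(\tau_i)\qquad\text{for all }i. \tag{10}$$

Suppose first that $E[c\,e_{f_0}]\le L/3$. At $i=0$ the first term on the right of (9) is at most $L$. As $\hat\jmath\ge0$, inequalities (8) and (10) give (7).

Suppose instead that $E[c\,e_{f_0}]>L/3$. Then $\hat L\ge\kappa(L+br)$, so $\hat E_3[cg]\le C\hat L$. For every $a'\in[0,b]$,

$$\hat E_3[c^2g]\le a'\hat E_3[cg]+\hat E_3[c(c-a')_+]\le C\big(a'\hat L+\hat E_3[c(c-a')_+]\big).$$

By (3), $\hat W\ge\kappa(W_b+b^2r)=\kappa r\tau_{\max}^2$. Since $\tau_j\le\tau_{\max}$, this gives $j-\hat\jmath\le C$. Now (9) at $i=j$, with Lemma 2.4, (8) and (10), gives (7).

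The total failure probability is at most $(2+16+6+8)\delta^3\le\delta$. □

We may always take $V\le W$. The choice $\tau=B+\sqrt{W/r}$ and (1) then bound the excess cost by

$$C\big(\sqrt{Wr}+Br\big). \tag{11}$$

For bounded costs this is at most $C(\sqrt{ZLr}+Zr)$, the guarantee of rejection sampling with an optimal base learner. It is also at most $C\sqrt{rE[c^2]}$, because $T(r)\le\sqrt{rE[c^2]}$.

## 3 Worst-case evaluation

We now compare tilted costing with all other learners, including randomized and improper ones that know $\mu$, $L$ and $V$.

### 3.1 The distributions used

Let $X$ consist of a point $x_0$ and the *cells* $(i,j)$, with rows $1\le i\le d$ and $j\ge1$. Let $H_d$ contain the classifiers that predict $-1$ at $x_0$ and predict $+1$ on at most one cell of each row. Its VC dimension is $d$.

Sparse classes of this kind are a familiar source of logarithms [9], and the testing inequalities we use are standard [2, 12]. The role of the costs is the following. Each cell holds expensive negative examples, nearly balanced by cheap positive ones. The best classifier pays for the expensive examples in only one cell per row, but the learner faces their noise in every cell.

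To treat rejection sampling at the same time, we reveal each example independently with probability $\pi(c)$ and otherwise show a blank. Unless stated otherwise, $\pi=1$. The *error measure* of $h$ is $P(c\in\cdot,\ h(x)\ne y)$.

**Lemma 3.1.** *(Hidden Cells) Let $M\ge2$ be an integer. Let $\alpha,\beta$ be measures on costs and $0\le\gamma(c)\le1$ a function such that*

$$(M+1)\alpha+M\beta\le\mu,\qquad\Delta:=\int c\gamma\,d\alpha>0,\qquad\int c\,d\beta=\int c\,d\alpha-\frac\Delta2,$$
$$\Phi:=n\int\gamma^2\pi\,d\alpha\le\frac{d\ln M+\ell}{32}.$$

*For every learner there is a distribution with cost law $\mu$ on which its excess cost is at least $\Delta/16$ with probability greater than $\delta$. This distribution has a Bayes classifier in $H_d$ with error measure at most $(1-\gamma)\alpha+(M-1)\beta$.*

*Proof.* Use $k$ rows of $M$ cells, and choose one *special* cell in each row, uniformly and independently. Every cell gets positive examples with cost measure $\beta/k$. An ordinary cell gets negative examples with cost measure $\alpha/k$, and a special cell gets $(1-\gamma)\alpha/k$. The rest of $\mu$, which is at least $\alpha$, goes to $x_0$ with label $-1$.

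The classifier that predicts $+1$ exactly on the special cells is Bayes optimal and has the stated error measure. Disagreeing with it on any one of the $kM$ cells adds cost $\Delta/(2k)$. By hypothesis, $\Phi\le d\ln M/16$ or $\Phi\le\ell/16$.

In the first case take $k=d$. Fix a row and condition on the special cells of the other rows. Compare the law of one observation with its law when this row has no special cell. The two differ by $\gamma\pi\alpha/d$ in one cell and at $x_0$. In both places the reference law is at least $\pi\alpha/d$, so their $\chi^2$-divergence is at most $2\Phi/(nd)$. The mutual information between the sample and the special cell is therefore at most $2\Phi/d\le(\ln M)/8$.

By Fano's inequality, identifying this cell with probability at least $3/4$ requires information at least the binary relative entropy $\mathrm{kl}(3/4,1/M)$. This exceeds $(\ln M)/6$: it is above $0.13$ for $M=2$, and above $\frac34\ln M-0.57$ for $M\ge3$. So the learner disagrees with the Bayes classifier on an expected fraction at least $1/4$ of the rows. This fraction is at least $1/8$ with probability at least $1/7>\delta$, and the excess cost is then at least $\Delta/16$.

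In the second case take $k=1$ and use only two cells. The two possible laws of one observation have Hellinger affinity

$$1-\int(1-\sqrt{1-\gamma})^2\pi\,d\alpha\ge1-\Phi/n\ge e^{-2\Phi/n},$$

where we used $\Phi/n\le1/3$. The two error probabilities of any test sum to at least half the squared affinity of the $n$-fold products. So one of them is at least $e^{-4\Phi}/4\ge\delta^{1/4}/4>\delta$. An error adds cost at least $\Delta/2$. □

### 3.2 Results for a prescribed cost distribution

Call $(L,V)$ *feasible* for $\mu$ if $L=\int c\,d\nu_0$ and $V=\int\bar c^2d\nu_0$ for some measure $\nu_0\le\mu$. The pair $(\mathrm{cost}(h),E[\bar c^2e_h])$ is always feasible.

**Theorem 3.2.** *(Optimality) Fix any $\mu$ with finite positive mean, $n\ge d+\ell$, and a feasible $(L,V)$. Consider the distributions with cost law $\mu$ that have a Bayes classifier $h\in H_d$ with $\mathrm{cost}(h)\le L$ and $E[\bar c^2e_h]\le V$.*

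*(a) Every learner has, on one of them, excess cost at least $\kappa(\sqrt{Vs}+Br)$ with probability greater than $\delta$.*

*(b) If $c\le Z$ and $\pi(c)=c/Z$, the same holds with excess cost $\min\{L,\sqrt{ZLr}\}/512$.*

*Proof.* For (a) it suffices to obtain the two terms separately.

*The term $Br$.* We adapt the argument of [4]. Let $\nu\le\mu$ have mass $u$ and $\int c\,d\nu=T(u)$. Give one cell in each of $k$ rows the cost measure $\nu/k$ and an independent uniform label. Put the rest of $\mu$ at $x_0$ with label $-1$. Some member of $H_d$ then has cost zero.

With $k=d$ and $u=d/(2n)$, each cell is unseen with probability at least $1/2$, and so is misclassified with probability at least $1/4$. The excess cost is at least $T(u)/8$ with probability at least $1/7$. With $k=1$ and $u=\ell/(4n)$, it is at least $T(u)$ with probability at least $(1-u)^n/2\ge\sqrt\delta/2>\delta$. One of these two values of $u$ is at least $r/6$. Concavity of $T$ gives the bound $Br/48$.

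*A common construction.* We may now assume $L,V>0$. Let $\nu'\le\mu$ have $\int c\,d\nu'\le L$, and let $t\le1/(4M)$. Put $\alpha=t\nu'$. Given $\gamma$, put $\beta=t'\nu_0$, where $t'\in[0,t]$ is determined by $\int c\,d\beta=\int c\,d\alpha-\Delta/2$. Then $(M+1)\alpha+M\beta\le\mu$. The Bayes classifier in Lemma 3.1 has cost at most $L/4$, and clipped second moment at most

$$\int\bar c^2(1-\gamma)\,d\alpha+V/4 .$$

In each use below this integral is at most $V/8$, so the distribution is of the required kind.

*The term $\sqrt{Vs}$.* Let $\nu$ attain $W$, and note that $W\ge V$. Put $\eta=\sqrt{s/V}$. Split $\nu$ into its parts on $\{\bar c\le1/\eta\}$ and on $\{\bar c>1/\eta\}$. Let $\nu'$ be a part with $\int\bar c^2d\nu'\ge W/2$.

If $\nu'$ is the first part, take $t=V/(8W)$, $M=\lfloor2W/V\rfloor$ and $\gamma=\eta\bar c/4$. Then $M^3\ge4W/V\ge e+W/V$, so $\ln M\ge\Lambda/3$. Also $\Phi\le ns/128$ and $\Delta\ge\sqrt{Vs}/64$. Lemma 3.1 applies.

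If $\nu'$ is the second part, then $B>1/\eta$, so $\sqrt{Vs}<Bs$. For $\Lambda\le2$ this is at most $2Br$, which is already covered. For $\Lambda>2$, the mass of $\nu'$ is at least

$$\frac W{2B^2}\ge\frac{(e^\Lambda-e)r}2\ge\frac{e^\Lambda s}{4\Lambda}\ge\frac{e^{\Lambda/2}s}4 .$$

Choose $t$ so that $\alpha$ has mass $s/128$, and take $M=\lceil e^{\Lambda/2}\rceil$ and $\gamma=1$. Then $tM\le1/16$, $\Phi=ns/128$ and $\Delta\ge s/(128\eta)=\sqrt{Vs}/128$. Lemma 3.1 applies again, proving (a).

For (b) take $\nu'=\nu_0$, $t=1/8$, $M=2$ and $\gamma=\frac14\min\{1,\sqrt{Zr/L}\}$. Then $\Phi=n\gamma^2L/(8Z)\le(d+\ell)/128$ and $\Delta=\min\{L,\sqrt{ZLr}\}/32$. The error measure in this construction is at most $\nu_0$. □

Theorems 2.5 and 3.2 match whenever $V\ge B^2s$ or $\Lambda=O(1)$. The latter case includes $V=W$, which places no constraint on the second moment. So for every cost distribution and every $L\le N$, expression (11) is the minimax excess cost, up to constants, among problems with optimal cost at most $L$. This holds even when $E[c^2]=\infty$.

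### 3.3 Sample complexity results

**Definition 3.1.** *Let $0<L\le Z$ and $L^2\le V\le ZL$. Consider the distributions with $c\le Z$ for which a cost-minimizing $h\in H$ has $\mathrm{cost}(h)\le L$ and $E[c^2e_h]\le V$. The* sample complexity *of a learner is the least sample size from which on, for all these distributions, its excess cost is at most $\varepsilon$ with probability at least $1-\delta$.*

The mean and second moment of any variable in $[0,Z]$ satisfy $L^2\le V\le ZL$, so this range excludes no attainable pair with $L>0$.

**Theorem 3.3.** *(Optimal Sample Complexity) Let $0<\varepsilon\le Z/100$, and put*

$$\Lambda_\varepsilon=\ln\Big(e+\frac{ZL}{V+Z\varepsilon}\Big),\qquad m^*=\frac{V+Z\varepsilon}{\varepsilon^2}\,(d\Lambda_\varepsilon+\ell).$$

*(a) For every $H$ and every base learner of dimension $d$, tilted costing has sample complexity $O(m^*)$.*

*(b) For $H_d$, every learner has sample complexity $\Omega(m^*)$.*

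*(c) For $H_d$, rejection sampling with acceptance probability $c/Z$, followed by any learner, has sample complexity $\Omega\big((ZL+Z\varepsilon)(d+\ell)/\varepsilon^2\big)$.*

*Proof.* (a) Let $C\ge1$ be the constant of Theorem 2.5. We have $B\le Z$ and $W\le ZL$. Take $\tau=Z+2CV/\varepsilon$, so that $CV/\tau\le\varepsilon/2$. The quantity $\Gamma(\tau,ZL)$ decreases with $n$. At $n=K(\tau/\varepsilon)(d\Lambda_\varepsilon+\ell)$, with $K\ge1$,

$$\frac{ZL}{r\tau^2}\le K\Lambda_\varepsilon\frac{ZL}{V+Z\varepsilon}.$$

The logarithm in $\Gamma$ is then at most $(2+\ln K)\Lambda_\varepsilon$, so $\Gamma(\tau,ZL)\le\varepsilon(2+\ln K)/K$. A large constant $K$ makes this at most $\varepsilon/(2C)$.

(b) Suppose a learner succeeds with $n$ examples. The first construction in Theorem 3.2, with all costs equal to $Z$, forces excess cost $Zr/48$ when $r\le1$. If $n<d+\ell$, the learner would also succeed with $\lceil d+\ell\rceil$ examples by discarding some. This is impossible, since there $Zr/48\ge Z/96>\varepsilon$. Hence

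$$n\ge d+\ell\qquad\text{and}\qquad n\ge\frac{Z(d+\ell)}{48\varepsilon}. \tag{12}$$

If $\varepsilon\ge L/512$, then $V\le ZL\le512Z\varepsilon$ and $\Lambda_\varepsilon\le C$. In this case (12) proves both (b) and (c).

Now let $\varepsilon<L/512$. Put

$$u=\frac V{16Z}+32\varepsilon\le\frac L8,\qquad M=\Big\lfloor\frac L{4u}\Big\rfloor\ge2,\qquad\gamma=\frac{32\varepsilon}u .$$

Let $\alpha$ have mass $u/Z$ at cost $Z$, so that $\Delta=32\varepsilon$. Let $\beta$ have mass $(u-16\varepsilon)L/V$ at cost $V/L\le Z$. The measure $(M+1)\alpha+M\beta$ has mass at most $L/(2Z)+L^2/(4V)<1$. Complete it to a law $\mu$ by adding mass at zero.

The Bayes classifier in Lemma 3.1 has cost at most $Mu\le L$ and second moment at most $V/16+MuV/L\le V$. Since $\Delta/16>\varepsilon$, success requires

$$\Phi=\frac{n(32\varepsilon)^2}{uZ}>\frac{d\ln M+\ell}{32}.$$

Now $uZ$ is within constant factors of $V+Z\varepsilon$. Together with $M\ge\max\{2,L/(8u)\}$, this gives $\ln M\ge\kappa\Lambda_\varepsilon$ and hence $n\ge\kappa m^*$.

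(c) For $\varepsilon<L/512$, let $\nu_0$ have mass $L^2/V$ at cost $V/L$, and let $\mu\ge\nu_0$ be any law on $[0,Z]$. The construction for Theorem 3.2(b) has error measure at most $\nu_0$, so it meets Definition 3.1. Success requires $\sqrt{ZLr}\le512\varepsilon$, that is, $n\ge\kappa ZL(d+\ell)/\varepsilon^2$. Combine this with (12). □

## 4 Discussion

When costs vary, the largest cost $Z$ and the optimal cost $L$ no longer tell the whole story. For small $\varepsilon$, rejection sampling pays for $ZL$ per dimension, while an optimal learner pays for $V\ln(e+ZL/V)$. Costs that the best classifier avoids still affect the leading term, but only logarithmically. For unit costs $V=ZL$, the logarithm is constant, and we recover the rate of [10].

The improvement has a price. Unlike the reduction of [15], ours needs a bound on the VC dimension of the base learner's outputs, and it uses much more computation. Unlike the unit-cost learner of [10], it takes $\delta$ as an input. We have not optimized constants or run experiments.

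One question remains open. The sample complexity is settled for all $Z$, $L$ and $V$. For a prescribed cost distribution, however, when $V<B^2s$ and $\Lambda$ is large, we only place the second term of the excess cost between $Br$ and $Bs$.
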